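\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dto}{\xrightarrow{d}}

\begin{document}

\begin{center}
{\bf\Large When does dependence matter in independence tests\\ for rare events?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For independent observations, a rescaled independence statistic for rare events has a normal or weighted chi-squared null limit, at a rate set by the number of cases. We show that these limits, and their analogues for kernels of every order $r$, survive arbitrary dependence among the features. We assume that the empirical distribution of the features converges, that the kernel is almost everywhere continuous, and that the labels have a common case probability, a diverging expected number of cases, and a small dependence coefficient $\delta$. For associated labels, $\delta$ is simply the overdispersion of the number of cases. The condition $\delta\to0$ suffices for bounded first-order kernels, for H\"older kernels on bounded sets, and for two-sample statistics built on bounded positive definite functions. For general bounded kernels, $\delta(\log n)^{r-1}\to0$ suffices, and this rate cannot be improved uniformly over such kernels. The proof rests on a finite-sample bound that assumes nothing about the features. When the labels are driven by a Gaussian risk with long-memory exponent $\alpha$, the standard tests keep their limits for all admissible features if and only if the expected number of cases is $o(n^\alpha)$.
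\end{abstract}

\section{INTRODUCTION}

Rare events such as defaults, infections and fraudulent payments are usually recorded over time or on a network. The features of neighboring units then resemble each other, and so do their risks. We call the $n_1$ units with an event {\it cases} and the other $n_0=n-n_1$ units {\it controls}. The problem is to test whether the features are independent of these labels.

Huang, Wang and Zhu (2025) developed a general theory for this problem when the observations are independent. Their rescaled independence test statistic (RIT) is a two-sample U-statistic $T$. Their main theorem states that, as $n_1/n\to0$, either $n_1^{1/2}T$ is asymptotically normal or, under degeneracy and a side condition, $n_1T$ converges to a weighted sum of centered chi-squared variables. They name dependent network data as an open direction. Wei, Jalali and Sutherland (2026) obtained nondegenerate and degenerate limits for generalized U-statistics with non-proportional sample sizes, again for independent data.

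Dependence within both variables can invalidate a test of independence (Bartlett, 1935; Lee and Ogburn, 2021). Limit theory for dependent U-statistics therefore usually restricts the dependence of the observations that enter the kernel (Yoshihara, 1976; Leucht and Neumann, 2013). Recently, Tsyawo (2026) treated nondegenerate statistics under clustering and near-epoch dependence. Kernel independence tests for weakly dependent series were studied by Chwialkowski and Gretton (2014) and Diz-Castro et al.\ (2026). Permutation arguments condition on the features, but rely on exchangeability (Chung and Romano, 2016; Kim et al., 2022).

A toy example suggests that rare events allow much more. Let $\Lambda_i\in\{0,2\}$ be a stationary Markov chain with mean one and lag-one correlation $\rho=0.9$. Given the chain, let the labels $Y_i$ be independent Bernoulli$(p\Lambda_i)$ variables. Let $X_i$ be an independent standard Gaussian AR(1) sequence with the same $\rho$. The variance of $\sum_i(Y_i-p)X_i$, divided by its value for independent data, converges to $1+2p\rho^2/\{(1-p)(1-\rho^2)\}$.

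\noindent Scenario 1. (Balanced data) For $p=0.5$ the ratio is $9.53$.

\noindent Scenario 2. (Rare events) For $p=0.001$ the ratio is $1.01$.

The same latent dependence is thus harmless when the events are rare. For linear statistics of associated labels, this can be made rigorous by the inequality of Newman (1980). Degenerate statistics are harder. Their variance already involves joint moments of four or more labels, and one label can change the normalized statistic by a constant amount or more.

In this work we extend the theorem of Huang et al.\ (2025) to arbitrarily dependent features, to dependent labels, and to every order of degeneracy. No mixing condition, stationarity or rate of convergence is imposed on the features. The labels have a common case probability, and their dependence enters through one coefficient $\delta$. For associated labels, $\delta$ is determined by $\Var(n_1)$, whatever the order of the statistic. We prove a finite-sample bound in terms of $\delta$ and the complexity of the kernel. For bounded kernels of order $r\geqslant2$, it gives the threshold $\delta\asymp(\log n)^{1-r}$, which we show to be sharp over that class. For associated labels satisfying a locality and a uniform integrability condition, we also show that $\delta\to0$ is necessary.

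Section 2 states the results. Section 3 applies them to a model with long memory, and Section 4 concludes. Proofs are in the appendices.

\section{RESCALED INDEPENDENCE TEST UNDER DEPENDENCE}

\subsection{Notations and Background}

Unit $i\in[n]=\{1,\dots,n\}$ has a feature $X_i$ and a label $Y_i\in\{0,1\}$. Their joint law may change with $n$. The {\it null hypothesis}, assumed throughout, is that $X=(X_1,\dots,X_n)$ is independent of $Y=(Y_1,\dots,Y_n)$. Write $F_n$ for the empirical distribution of all the features. Put $N=n_0n_1/n$, so that $N\sim n_1$ for rare events.

Fix $m_0,m_1\geqslant1$ and let $m=m_0+m_1$. A kernel $h$ is a measurable function that is symmetric in its first $m_0$ arguments and in its last $m_1$ arguments. Let $U_b$ be the average of $h$ over all $m$-tuples of distinct units in which the last $b$ units are cases and the others are controls. The RIT is $T=U_{m_1}$. All statistics are set to zero when $\min(n_0,n_1)<m$.

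For a distribution $F$, let $h_{a,b}$ be obtained from $h$ by keeping $a$ control arguments and $b$ case arguments and integrating the rest against $F$. Let $\xi_{a,b}$ be its variance under $F$. For a function $f$ of $m$ arguments, define $g_j(f)$ by integrating out the first $m-j$ arguments and centering each of the last $j$ under $F$. Put $g_j=g_j(h)$. Let $I_j$ be the $j$-fold Wiener--It\^o integral over $L^2(F)$ (Janson, 1997). Then $I_1(g_1)\sim N(0,\xi_{0,1})$, and $I_2(g_2)$ is distributed as $\sum_l\lambda_l(\chi^2_{1l}-1)$, where the $\lambda_l$ are the eigenvalues of $g_2$.

With dependent features, $F_n$ may converge arbitrarily slowly, so centering the kernel at one distribution is not enough. Let $\theta(P,Q)=\int h\,dP^{m_0}dQ^{m_1}$ and $1\leqslant r\leqslant m_1$. We say that $h$ has {\it order $r$} if
\[
\theta\{P,P+t(Q-P)\}=O(t^r)\quad\text{as }t\downarrow0
\]
for all finitely supported $P$ and $Q$. Order one says that the kernel has mean zero whenever the two classes share such a distribution. To cover all kernels at once, define
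\begin{equation}\label{eq:W}
D_j=\sum_{b=0}^j(-1)^{j-b}\binom jbU_b,\qquad W_r=N^{r/2}\sum_{j=r}^{m_1}\binom{m_1}{j}D_j .
\end{equation}

\begin{lemma}\label{lem:dec}
We have $T=\sum_{j=0}^{m_1}\binom{m_1}{j}D_j$. If $h$ has order $r$, then $D_j=0$ for $j<r$, and hence $W_r=N^{r/2}T$.
\end{lemma}

\subsection{Limit Distribution for Dependent Observations}

We use one condition on the features and one on the labels.

\begin{itemize}
\item[(C)] The features lie in $\mathbb R^q$, and $F_n$ converges weakly in probability to a nonrandom $F$. The kernel is continuous $F^m$-almost everywhere. The variables $h^2(X_{i_1},\dots,X_{i_m})$, over all $n$ and all distinct indices, are uniformly integrable.
\item[(L)] All labels have the same case probability $p=p_n\in(0,1/2]$.
\end{itemize}
For a bounded continuous kernel, (C) holds for every stationary ergodic sequence. It also allows deterministic features.

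Under (L), let $\nu=np(1-p)$ and
\begin{equation}\label{eq:delta}
\delta=\frac2\nu\sum_{i=2}^n\sup_\varphi\big|\Cov\{Y_i,\varphi(Y_1,\dots,Y_{i-1})\}\big|.
\end{equation}
The supremum is over functions that change by at most one when one argument is flipped, and the units may be ordered in any way. Coefficients based on Lipschitz functions are standard in weak dependence theory (Dedecker and Prieur, 2004; Bulinski and Shashkin, 2007). The choice $\varphi=\sum_l\pm y_l$ gives
\begin{equation}\label{eq:cov}
\sum_{i,l}|\Cov(Y_i,Y_l)|\leqslant(1+\delta)\nu .
\end{equation}

The labels are {\it associated} if any two nondecreasing functions of $Y$ have nonnegative covariance (Esary et al., 1967). Examples are ferromagnetic Ising models and increasing functions of independent variables, such as percolation models of contagion. Since $\sum_{l<i}y_l\pm\varphi$ is nondecreasing, the supremum in \eqref{eq:delta} is then attained at $\varphi=\sum_{l<i}y_l$. The same holds under negative association. In both situations,
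\begin{equation}\label{eq:over}
\delta=\left|\frac{\Var(n_1)}{np(1-p)}-1\right| .
\end{equation}

It remains to measure the complexity of the kernel. An array indexed by $[n]^d$ is an {\it $M$-step array} if $[n]$ can be split into at most $M$ cells such that each entry depends only on the cells of its indices. For the given $r$, define
\[
\|h\|_*=\inf\sum_k\|a_k\|_\infty(\log M_k)^{(r-1)/2}.
\]
The infimum is over all ways of writing the array $\{h(X_{i_1},\dots,X_{i_m})\}$ as a finite sum of $M_k$-step arrays $a_k$ with $M_k\geqslant3$. Every array is an $n$-step array, so for $n\geqslant3$,
\begin{equation}\label{eq:triv}
\|h\|_*\leqslant\|h\|_\infty(\log n)^{(r-1)/2}.
\end{equation}

\begin{theorem}[The limit distribution under dependence]\label{thm:limit}
Let $h\in L^2(F^m)$ be a fixed kernel and $1\leqslant r\leqslant m_1$. Under the null hypothesis, assume one of the following:
\begin{itemize}
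\item[(a)] the features are i.i.d.\ with law $F$, and $N\to\infty$ in probability;
\item[(b)] (C) holds, the labels are exchangeable, and $N\to\infty$ in probability;
\item[(c)] (C) and (L) hold, $\nu\to\infty$, and $\delta(1+\|h\|_*)^2\to0$ in probability.
\end{itemize}
Then $W_r\dto\binom{m_1}{r}I_r(g_r)$. In particular, if $h$ has order $r$ and $n_1/n\to0$ in probability, then
\[
n_1^{r/2}\,T\dto\binom{m_1}{r}I_r(g_r).
\]
\end{theorem}

\noindent The proof is in Appendix C.2. Part (c) is the main contribution, while (a) and (b) follow classical lines. For a bounded kernel, the last requirement in (c) holds whenever $\delta(\log n)^{r-1}\to0$. Section 2.3 shows that $\delta\to0$ is enough for the usual kernels.

Part (a) recovers Theorem 1 of Huang et al.\ (2025), which is the first part of the next statement.

\begin{corollary}[Independent observations]\label{cor:iid}
Let the features be i.i.d.\ with law $F$, let $h\in L^2(F^m)$ have mean zero, and let $n_1\to\infty$ with $n_1/n\to0$. Then $n_1^{1/2}T\dto N(0,m_1^2\xi_{0,1})$. If $m_1\geqslant2$, $\xi_{0,1}=0$, and either $\xi_{1,0}=0$ or $n_1^2/n_0\to0$, then $n_1T\dto\binom{m_1}{2}I_2(g_2)$. For a kernel of order one, $\xi_{0,1}=0$ already implies $\xi_{1,0}=0$.
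\end{corollary}

Part (c) rests on the following bound. Here the features, their dimension and the kernel are unrestricted, and all may vary with $n$.

\begin{theorem}[The finite-sample effect of dependence]\label{thm:bound}
Assume the null hypothesis and (L), and put $\eta=\delta(1+\|h\|_*)^2$. Let $W_r^*$ be computed from the same features and from independent Bernoulli$(p)$ labels. For every $\psi\in C^2(\mathbb R)$ with $|\psi|,|\psi'|,|\psi''|\leqslant1$,
\[
\big|\E\{\psi(W_r)\mid X\}-\E\{\psi(W_r^*)\mid X\}\big|\leqslant C\eta\{\log(e+1/\eta)\}^{r-1}+Ce^{-c\nu}.
\]
The constants $C,c>0$ depend only on $m$, and the first term is read as zero when $\eta=0$.
\end{theorem}

\noindent The proof, in Appendix C.1, replaces the labels one at a time, as in Newman (1980) and R\"uschendorf (2004). For $r=1$ little more is needed. For $r\geqslant2$, the derivatives of $W_r$ are moderate only at typical label vectors, and we have no higher moments of $Y$ with which to exclude the others. We therefore build one smooth function that dominates all the derivatives and has bounded derivatives itself. The replacement argument applies to this function too, so its tail needs to be estimated only for independent labels. The construction borrows the smooth maximum from Gaussian approximation theory (Chernozhukov et al., 2013) and the simultaneous control of derivatives from polynomial concentration (Kim and Vu, 2000).

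\subsection{Discussion of Specific Test Statistics}

For a symmetric function $k$, consider the kernel
\[
h_k(x_1,x_2;y_1,y_2)=k(x_1,x_2)+k(y_1,y_2)-\tfrac12\sum_{a,b=1}^2k(x_a,y_b).
\]
It has order two, because $\theta(P,Q)=\int k\,d(Q-P)^2$.

\begin{proposition}\label{prop:norm}
The quantity $\|h\|_*$ is bounded, uniformly in $n$ and $X$, in each of the following situations: (1) $r=1$ and $h$ is bounded; (2) $r=2$ and $h=h_k$ with $k$ bounded and positive definite, on any feature space; (3) $r$ is arbitrary, the features lie in a fixed bounded subset of $\mathbb R^q$, and $h$ is H\"older continuous with any positive exponent.
\end{proposition}

We apply this to four statistics of Huang et al.\ (2025).

1. Rescaled Pearson. The kernel $h(x;y)=y-x$ has order one.

2. Rescaled Kendall. The kernel $h(x;y)=\operatorname{sgn}(y-x)$ has order one.

3. Rescaled distance covariance. The kernel is $h_k$ with $k(x,y)=2(\|x\|+\|y\|-\|x-y\|)$.

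4. Rescaled projection covariance. The kernel is $h_k$ with $k(x,y)=2\arcsin\langle u(x),u(y)\rangle$. Here $u(x)$ is the unit vector in the direction of $(\sigma,x)$, for a constant $\sigma>0$.

\begin{corollary}[The standard tests]\label{cor:four}
Assume the null hypothesis and (L), with $\nu\to\infty$ and $\delta\to0$. Let $F_n\to F$ weakly in probability.
\begin{itemize}
\item[(1)] For Pearson, $N^{1/2}T\dto N(0,\Var_FX)$ if the $X_i^2$ are uniformly integrable.
\item[(2)] For Kendall, $N^{1/2}T\dto N(0,1/3)$ if $F$ is continuous.
\item[(3)] For distance covariance with uniformly integrable $\|X_i\|$, and for projection covariance, $NT\dto\sum_l\lambda_l(\chi_{1l}^2-1)$. The $\lambda_l$ are the eigenvalues on $L^2(F)$ of $k$ centered in both arguments.
\end{itemize}
\end{corollary}

\noindent Both results are proved in Appendix B. For associated rare events, the requirement $\delta\to0$ reads $\Var(n_1)/\E(n_1)\to1$.

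\subsection{Sharpness of the Conditions}

By \eqref{eq:triv} and Theorem \ref{thm:bound}, dependence is negligible uniformly over kernels with $|h|\leqslant1$ when $\nu\to\infty$ and $\delta(\log n)^{r-1}\to0$. The next result shows that the logarithm is needed, with exactly this power.

\begin{theorem}[The logarithmic threshold]\label{thm:sharp}
Let $r\geqslant2$, let $n$ run through the powers of two, and let $p=n^{-1/2}$. Suppose that $0<d_n\leqslant1$ and $d_n(\log n)^{r-1}\to\infty$. Then there are deterministic features, kernels $h_n$ of order $r$ with $m_0=m_1=r$ and $|h_n|\leqslant1$, and labels satisfying (L) with $\delta\leqslant d_n$, such that $|N^{r/2}T|\to\infty$ in probability. With independent labels, the same statistic has bounded second moment.
\end{theorem}

Some overdispersion is harmless. A risk factor shared equally by all units leaves the labels exchangeable, so Theorem \ref{thm:limit}(b) applies. The next theorem excludes this by asking that the dependence be somewhat local.

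\begin{theorem}[Necessity for associated labels]\label{thm:nec}
Let $n$ be even, and let the labels be associated and satisfy (L) with $\nu\to\infty$. Assume that $(n_1-np)^2/\Var(n_1)$ is uniformly integrable. Assume also that the units can be split into two halves of equal size such that pairs within a half carry at least a fraction $1/2+c_0$ of $\sum_{i\ne l}\Cov(Y_i,Y_l)$, for a fixed $c_0>0$. Then the conclusions of Corollary \ref{cor:four} hold for all features satisfying its assumptions if and only if $\Var(n_1)\sim np(1-p)$.
\end{theorem}

\noindent The proofs are in Appendices C.3 and C.4.

\section{AN APPLICATION TO LONG MEMORY}

Let $(\zeta_i)$ be a stationary standard Gaussian sequence with correlations $\rho_k\geqslant0$, where $\rho_k\sim c_1k^{-\alpha}$ for some $c_1>0$ and $0<\alpha<1$. Let $\Lambda\geqslant0$ be a bounded, nondecreasing and nonconstant function with $\E\Lambda(\zeta_1)=1$. Given $(\zeta_i)$, let the labels be independent Bernoulli$\{p\Lambda(\zeta_i)\}$ variables, where $p\to0$ and $np\to\infty$.

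\begin{corollary}[The threshold under long memory]\label{cor:lm}
In this model, with $n$ even, the conclusions of Corollary \ref{cor:four} hold for all features satisfying its assumptions if and only if $\E(n_1)=o(n^\alpha)$.
\end{corollary}

\noindent The proof in Appendix C.5 shows that $\delta\asymp\E(n_1)/n^\alpha$. For a given number of cases, a longer record does not improve the rate $n_1^{-r/2}$. It does spread the cases apart, and this is what makes the usual critical values correct.

\section{CONCLUDING REMARKS}

We have extended the null theory of rescaled independence tests to dependent features and labels. Under the conditions of Theorem \ref{thm:limit}, the features affect the limit only through their limiting empirical distribution. For associated labels, the variance of the number of cases controls statistics of every order.

Three questions remain. First, the labels constructed for Theorem \ref{thm:sharp} are not claimed to be associated, and we do not know whether the logarithm can be removed for associated labels. Second, we have not treated power or the subsampling of controls. Third, when $\delta$ does not vanish, the critical values may need a correction that would have to be estimated from the data.

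\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Bartlett, M. S. (1935). Some aspects of the time-correlation problem in regard to tests of significance. {\it J. Roy. Statist. Soc.} 98.
\item Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. {\it Theory Probab. Appl.} 49.
\item Bulinski, A. and Shashkin, A. (2007). {\it Limit Theorems for Associated Random Fields and Related Systems}. World Scientific.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. {\it Ann. Statist.} 41.
\item Chung, E. and Romano, J. P. (2016). Asymptotically valid and exact permutation tests based on two-sample U-statistics. {\it J. Statist. Plann. Inference} 168.
\item Chwialkowski, K. and Gretton, A. (2014). A kernel independence test for random processes. {\it Proc. ICML}.
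\item Dedecker, J. and Prieur, C. (2004). Coupling for $\tau$-dependent sequences and applications. {\it J. Theoret. Probab.} 17.
\item Diz-Castro, D., Febrero-Bande, M. and Gonz\'alez-Manteiga, W. (2026). Kernel-based independence and mean independence tests for weakly dependent data. arXiv:2604.28104.
\item Dynkin, E. B. and Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. {\it Ann. Statist.} 11.
\item Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. {\it Ann. Math. Statist.} 38.
\item H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. {\it Publ. Math. Inst. Hungar. Acad. Sci.} 5.
\item Halmos, P. R. (1946). The theory of unbiased estimation. {\it Ann. Math. Statist.} 17.
\item Huang, D., Wang, L. and Zhu, L. (2025). Do more observations bring more information in rare events? arXiv:2506.13671.
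\item Janson, S. (1997). {\it Gaussian Hilbert Spaces}. Cambridge University Press.
\item Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. {\it Ann. Statist.} 50.
\item Kim, J. H. and Vu, V. H. (2000). Concentration of multivariate polynomials and its applications. {\it Combinatorica} 20.
\item Lee, Y. and Ogburn, E. L. (2021). Network dependence can lead to spurious associations and invalid inference. {\it J. Amer. Statist. Assoc.} 116.
\item Leucht, A. and Neumann, M. H. (2013). Dependent wild bootstrap for degenerate U- and V-statistics. {\it J. Multivariate Anal.} 117.
\item Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. {\it Comm. Math. Phys.} 74.
\item Pisier, G. (2012). Grothendieck's theorem, past and present. {\it Bull. Amer. Math. Soc.} 49.
\item Pitt, L. D. (1982). Positively correlated normal variables are associated. {\it Ann. Probab.} 10.
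\item R\"uschendorf, L. (2004). Comparison of multivariate risks and positive dependence. {\it J. Appl. Probab.} 41.
\item Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. {\it Ann. Statist.} 41.
\item Tsyawo, E. S. (2026). Limit theory for U-statistics under clustered and weakly dependent data. arXiv:2608.18443.
\item Wei, A., Jalali, M. and Sutherland, D. J. (2026). Maximum mean discrepancy with unequal sample sizes via generalized U-statistics. {\it Trans. Mach. Learn. Res.}; arXiv:2512.13997.
\item Yoshihara, K. (1976). Limiting behavior of U-statistics for stationary, absolutely regular processes. {\it Z. Wahrsch. Verw. Gebiete} 35.
\end{list}}

\section*{Appendix A. Useful Lemmas}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

In this appendix and in Appendix C.1, $C$ and $c$ depend only on $m$. We write $(x)_b=x(x-1)\cdots(x-b+1)$. The empirical distributions of the controls and of the cases are $F^{(0)}$ and $F^{(1)}$.

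We first extend $D_j$ to an arbitrary array $a$ on $[n]^m$. A function $f$ of $m$ features is identified with the array $f(X_{i_1},\dots,X_{i_m})$. For $B\subset[m]$, let $U_B(a)$ be the average of $a$ over tuples of distinct indices in which $i_t$ is a case exactly when $t\in B$. With $J=\{m-j+1,\dots,m\}$, put
\[
D_j(a)=\sum_{B\subset J}(-1)^{j-|B|}U_B(a).
\]
By symmetry, $D_j(h)=D_j$. If $a$ does not depend on its $t$-th index for some $t\in J$, the terms $B$ and $B\cup\{t\}$ cancel and $D_j(a)=0$. Hence $a$ may be centered in each index of $J$, against any distribution, without changing $D_j(a)$.

M\"obius inversion within each class removes the requirement that the indices be distinct. With $b=|B|$,
\begin{equation}\label{eq:mob}
U_B(a)=\frac1{(n_1)_b(n_0)_{m-b}}\sum_\pi\mu(\pi)\sum_{(i_A)_{A\in\pi}}a_{\mathbf i}\prod_{A\subset B}Y_{i_A}\prod_{A\not\subset B}(1-Y_{i_A}).
\end{equation}
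Here $\pi$ runs over the partitions of $[m]$ whose blocks $A$ lie in $B$ or in its complement, and $\mu(\pi)=\prod_A(-1)^{|A|-1}(|A|-1)!$. Each $i_A$ runs freely over $[n]$, and $\mathbf i$ has entry $i_A$ at all positions in $A$.

\begin{proof}[Proof of Lemma \ref{lem:dec}]
The first claim is binomial inversion of \eqref{eq:W}. For the second we use the uniqueness argument of Halmos (1946). If controls and cases are drawn independently from $P$ and $Q$, then $\E D_j=\int h\,dP^{m-j}d(Q-P)^j$. Multiplied by $\binom{m_1}j$, this is the coefficient of $t^j$ in $\theta\{P,P+t(Q-P)\}$, so it vanishes for $j<r$.

Let $P$ and $Q$ put weights proportional to $s_i>0$ and $t_l>0$ on the observed controls and cases. Then $(\sum s_i)^{n_0}(\sum t_l)^{n_1}\E D_j$ is the zero polynomial. Its coefficient of $\prod s_i\prod t_l$ is $n_0!\,n_1!$ times the observed $D_j$.
\end{proof}

The next three lemmas assume (L). For $y\in[0,1]^n$, put $z_i=(y_i-p)/\sqrt\nu$ and $S=\sum_iz_i$. The symbols $\partial$ and $\partial^2$ denote any first and any second partial derivative in the variables $z_i$. We write $\E^*$ for expectation under independent Bernoulli$(p)$ labels $Y^*$.

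\begin{lemma}\label{lem:comp}
If $f\in C^2([0,1]^n)$ and $|\partial^2f|\leqslant K$, then $|\E f-\E^*f|\leqslant K\delta/2$.
\end{lemma}

\begin{proof}
Take $Y^*$ independent of $Y$, and let $Y^{[i]}=(Y_1,\dots,Y_i,Y^*_{i+1},\dots,Y_n^*)$. Condition on $Y^*_{i+1},\dots,Y_n^*$. Then
\[
f(Y^{[i]})-f(Y^{[i-1]})=(Y_i-Y_i^*)\,\varphi(Y_1,\dots,Y_{i-1}),
\]
where $\varphi$ is the increment of $f$ in coordinate $i$. The right side has mean $\Cov(Y_i,\varphi)$. Flipping one argument changes $\varphi$ by a second difference of $f$, which is at most $K/\nu$. Now sum over $i$ and use \eqref{eq:delta}.
\end{proof}

Let $\Omega=\{y\in[0,1]^n:|S|\leqslant\sqrt\nu/2\}$. Since $np\leqslant2\nu$, we have $\sum_i|z_i|\leqslant5\sqrt\nu$ on $\Omega$. An {\it $M$-form of degree $d$} is a polynomial $R(z)=\sum b_{i_1\dots i_d}z_{i_1}\cdots z_{i_d}$, where $b$ is a symmetric $M$-step array with $\|b\|_\infty\leqslant1$. For $d=0$ it is a constant in $[-1,1]$. Fixing one index of $b$ gives an $M$-form $R'$ of degree $d-1$, called a {\it section} of $R$. A form has at most $M$ distinct sections, and each $\partial R$ is $d$ times one of them.

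\begin{lemma}\label{lem:poly}
Let $\nu\geqslant4m$ and $j\geqslant r$, and let $a$ be an $M$-step array with $\|a\|_\infty\leqslant1$. For label vectors in $\Omega$, $N^{r/2}D_j(a)$ is a sum of at most $C$ terms
\[
\gamma(S)\,\nu^{-(d-r)_+/2}\,R(z).
\]
Here $R$ is an $M$-form of degree $d\leqslant m$, and $\gamma$ is smooth with $|\gamma^{(s)}|\leqslant C\nu^{-s/2}$ for $s=0,1,2$ and $|S|\leqslant\sqrt\nu/2$.
\end{lemma}

\begin{proof}
Center $a$ in each index of $J$ against the uniform distribution on $[n]$. The result is an $M$-step array bounded by $2^m$. In \eqref{eq:mob}, substitute $Y_i=p+\sqrt\nu z_i$ and $1-Y_i=(1-p)-\sqrt\nu z_i$, and expand. Call a block {\it constant} or {\it fluctuating} according to the summand chosen for it. Let $d$ be the number of fluctuating blocks.

Averaging over the indices of the constant blocks leaves a bounded $M$-step array in $d$ indices. After symmetrization it defines a bounded multiple of an $M$-form $R$. The corresponding term of $N^{r/2}D_j(a)$ is a bounded multiple of $\gamma(S)\nu^{r/2}R(z)\prod_A\omega_A$, where
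\[
\gamma(S)=\Big(\frac N\nu\Big)^{r/2}\frac{(np)^b\{n(1-p)\}^{m-b}}{(n_1)_b(n_0)_{m-b}},\qquad n_1=np+\sqrt\nu S .
\]
The weight $\omega_A$ is $e_A^{1-|A|}$ for a constant block and $\nu^{1/2}e_A^{-|A|}$ for a fluctuating block. Here $e_A\in\{np,n(1-p)\}$ is the expected size of the class of $A$, so $e_A\geqslant\nu$.

By the centering, the term vanishes if some singleton in $J$ is constant. Otherwise $\omega_A\leqslant\nu^{-|A\cap J|/2}$ for every block. Also $\omega_A\leqslant\nu^{-1/2}$ for fluctuating blocks and $\omega_A\leqslant1$ for constant ones. Thus $\prod_A\omega_A\leqslant\nu^{-\max(j,d)/2}\leqslant\nu^{-\max(r,d)/2}$.

Finally, $N/\nu=\{n_1/(np)\}[n_0/\{n(1-p)\}]$. So $\gamma$ is a product of boundedly many fixed powers of affine functions of $S$. On $\Omega$ these functions take values in $[1/4,3/2]$, and their slopes are at most $\nu^{-1/2}$ in absolute value. The bounds on $\gamma$ follow.
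\end{proof}

\begin{lemma}\label{lem:major}
Let $M\geqslant3$ and $\nu\geqslant1$. Let $\mathcal F$ be a family of at most $CM^m$ $M$-forms of degrees $1,\dots,m$ that contains all sections of positive degree of its members. Put $\Gamma=\max\{1,\max_{R\in\mathcal F}|R|^{1/\deg R}\}$. There is a smooth function $G\geqslant1$ such that
\begin{itemize}
\item[(1)] $\Gamma\leqslant C(\log M)^{1/2}G$ on $\Omega$;
\item[(2)] $|\partial G|\leqslant C$ and $|\partial^2G|\leqslant C$ everywhere;
\item[(3)] $(\E^*G^u)^{1/u}\leqslant C\sqrt u$ for every positive multiple $u$ of $2\cdot m!$ with $u\leqslant\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\ell$ be the least multiple of $2\cdot m!$ with $\ell\geqslant\log M$. On $\Omega$ we have $\Gamma\leqslant5\sqrt\nu$, so $G=1$ works if $\ell>\nu$. Otherwise, define
\[
\Phi=\Big\{\ell^{\ell/2}+\sum_{R\in\mathcal F}R^{\ell/\deg R}\Big\}^{1/\ell},\qquad G=\Phi/\sqrt\ell .
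\]
The exponents in the sum are even integers. Hence $G$ is smooth, $G\geqslant1$ and $\Gamma\leqslant\Phi$, which gives (1).

For $R\in\mathcal F$ of degree $d$, the assumption on sections gives
\begin{equation}\label{eq:der}
|R|\leqslant\Gamma^d,\qquad|\partial R|\leqslant d\,\Gamma^{d-1},\qquad|\partial^2R|\leqslant d(d-1)\Gamma^{d-2}.
\end{equation}
Let $x_R=|R|^{1/d}/\Phi\leqslant1$. By \eqref{eq:der} and $\Gamma\leqslant\Phi$,
\[
|\partial(R^{\ell/d})|\leqslant\ell\,x_R^{\ell-2m}\Phi^{\ell-1},\qquad|\partial^2(R^{\ell/d})|\leqslant2\ell^2x_R^{\ell-2m}\Phi^{\ell-2}.
\]
Since $\sum_Rx_R^\ell\leqslant1$, H\"older's inequality gives $\sum_Rx_R^{\ell-2m}\leqslant|\mathcal F|^{2m/\ell}\leqslant C$. Therefore $|\partial(\Phi^\ell)|\leqslant C\ell\Phi^{\ell-1}$ and $|\partial^2(\Phi^\ell)|\leqslant C\ell^2\Phi^{\ell-2}$. The chain rule yields $|\partial\Phi|\leqslant C$ and $|\partial^2\Phi|\leqslant C\ell/\Phi\leqslant C\sqrt\ell$. This proves (2).

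Because $p\leqslant1/2$, all central moments of a Bernoulli$(p)$ variable are nonnegative. So are all mixed moments of the $z_i$ under $\E^*$. Put $v=\max(u,\ell)\leqslant\nu$. Expanding the power and replacing every coefficient by one gives
\[
\E^*R^{v/d}\leqslant\E^*S^v\leqslant(Cv)^{v/2},
\]
where the last step is Bernstein's inequality with $v\leqslant\nu$. By Minkowski's inequality in $L^{v/\ell}$,
\[
(\E^*\Phi^v)^{\ell/v}\leqslant\ell^{\ell/2}+|\mathcal F|(Cv)^{\ell/2}.
\]
As $|\mathcal F|^{1/\ell}\leqslant C$, we obtain $(\E^*G^u)^{1/u}\leqslant C\sqrt{v/\ell}\leqslant C\sqrt u$.
\end{proof}

The last two lemmas identify the limit. For a function $f$ of one feature, put
\begin{equation}\label{eq:Z}
Z(f)=N^{1/2}(F^{(1)}f-F^{(0)}f)=N^{-1/2}\sum_iY_i\{f(X_i)-F_nf\}.
\end{equation}

\begin{lemma}\label{lem:prod}
Let $|f_1|,\dots,|f_m|\leqslant1$ and $\min(n_0,n_1)\geqslant m$. Let $\bar Z$ be the maximum of $1$, $|Z(f_t)|$ and $|Z(f_sf_t)|$ over $s,t\in J$ with $s\ne t$ in the products. Then
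\[
N^{j/2}D_j(f_1\otimes\dots\otimes f_m)=\prod_{t\notin J}F^{(0)}f_t\ \sum_{\mathcal M}\prod_{\{s,t\}\in\mathcal M}\{-\Cov_{F_n}(f_s,f_t)\}\prod_{t\ \mathrm{unmatched}}Z(f_t)+\epsilon,
\]
where $\mathcal M$ runs over the partial matchings of $J$ and $|\epsilon|\leqslant CN^{-1/2}\bar Z^j$.
\end{lemma}

\begin{proof}
Center each $f_t$, $t\in J$, under $F^{(0)}$ and use \eqref{eq:mob}. Replacing falling factorials by powers changes each term by a factor $1+O(1/N)$. Assign a factor $N^{1/2}$ to each $t\in J$. Apart from its M\"obius coefficient and sign, a block $A$ in class $\iota\in\{0,1\}$ then contributes $N^{|A\cap J|/2}n_\iota^{1-|A|}F^{(\iota)}(\prod_{t\in A}f_t)$.

A singleton outside $J$ gives $F^{(0)}f_t$. A singleton in $J$ gives $Z(f_t)$ as a case and zero as a control. A pair within $J$, with its sign included, gives $-(N/n_\iota)\Cov_{F_n}(f_s,f_t)+O(N^{-1/2}\bar Z)$. This is because $|F^{(\iota)}f-F_nf|\leqslant N^{-1/2}|Z(f)|$. Pair contributions are bounded, and the two classes add up through $N/n_0+N/n_1=1$. Every other block contributes $O(N^{-1/2})$.
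\end{proof}

Let $\|f\|_n^2$ be the average of $f^2(X_{i_1},\dots,X_{i_m})$ over distinct indices. The following proof adapts the averaging and symmetrization argument of Kim et al.\ (2022).

\begin{lemma}\label{lem:swap}
For exchangeable labels, $j\geqslant1$ and $\min(n_0,n_1)\geqslant m$,
\[
\E\{D_j(f)^2\mid X,n_1\}\leqslant CN^{-j}\|f\|_n^2.
\]
\end{lemma}

\begin{proof}
Let $s=\lfloor\min(n_0,n_1)/m\rfloor\geqslant cN$. Draw at random, without replacement, $m-j$ controls and then $js$ case--control pairs indexed by $(t,l)\in J\times[s]$. For $\mathbf l\in[s]^J$, place the $m-j$ controls in the first arguments of $f$. In each argument $t\in J$, take the difference between the case and the control of pair $(t,l_t)$. Call this $j$-fold difference $\Delta_{\mathbf l}$. Then $\E(\Delta_{\mathbf l}\mid X,Y)=D_j(f)$.

Given only $X$ and $n_1$, the drawn units form a uniformly random list of distinct indices. Swapping the two members of one pair preserves this law. The swap reverses the sign of the differences that use the pair and leaves the others unchanged. Hence the $\Delta_{\mathbf l}$ are orthogonal, and each has second moment at most $4^j\|f\|_n^2$. Jensen's inequality, applied to their average, completes the proof.
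\end{proof}

\section*{Appendix B. Verification for the Examples}

\begin{proof}[Proof of Proposition \ref{prop:norm}]
Part (1) is \eqref{eq:triv}. For (2), we use Grothendieck's inequality in its dual form (Pisier, 2012). Every matrix of inner products of vectors of norm at most one is $K_G<2$ times a convex combination of matrices $(\sigma_i\sigma'_l)$, where $\sigma$ and $\sigma'$ are sign vectors. Each such matrix is a $4$-step array. Hence $\|h_k\|_*\leqslant8(\log4)^{1/2}\sup_xk(x,x)$.

For (3), let $\beta$ be the H\"older exponent. Approximate $h$ by functions that are constant on products of dyadic cubes of side $2^{-s}$. Successive differences have sup norm $O(2^{-\beta s})$ and use $O(2^{qs})$ cells, and $\sum_s2^{-\beta s}s^{(r-1)/2}<\infty$. The remainder after many steps is an $n$-step array of arbitrarily small sup norm.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:four}]
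The function $k$ is positive definite for distance covariance (Sejdinovic et al., 2013). It is so for projection covariance because $\arcsin$ has nonnegative Taylor coefficients. The claims for Kendall and projection covariance now follow from Theorem \ref{thm:limit}(c) and Proposition \ref{prop:norm}.

The other two statistics need truncation. For Pearson, $N^{1/2}T=Z(v)$ with $v(x)=x$. For distance covariance, write $k(x,y)=\langle v(x),v(y)\rangle$ in a Hilbert space, so that $\|v(x)\|^2=4\|x\|$. Then
\[
NT=\|Z(v)\|^2-\sum_{\iota=0,1}\frac N{n_\iota-1}F^{(\iota)}\big\|v-F^{(\iota)}v\big\|^2 .
\]
For any Hilbert-valued function $w$, put $\tau_w^2=\sup_{n,i}\E\|w(X_i)\|^2$. By \eqref{eq:cov}, \eqref{eq:Z} and the independence of $X$ and $Y$,
\[
\E\{N\|Z(w)\|^2\}\leqslant4(1+\delta)\nu\tau_w^2,\qquad\E\{n_\iota F^{(\iota)}\|w\|^2\}\leqslant\E(n_\iota)\tau_w^2 .
\]
Moreover, $N/\nu$ and $n_\iota/\E(n_\iota)$ tend to one in probability.

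Let $v_L$ be $v$ multiplied by a continuous cutoff with values in $[0,1]$, equal to one for $\|x\|\leqslant L$ and to zero for $\|x\|\geqslant2L$. Uniform integrability gives $\tau_v<\infty$ and $\tau_{v-v_L}\to0$. Replacing $v$ by $v_L$ therefore changes the normalized statistic by an amount that vanishes in probability as $n\to\infty$ and then $L\to\infty$. Theorem \ref{thm:limit}(c) applies to each truncated kernel. These kernels converge in $L^2(F^m)$, since $F\|v\|^2<\infty$ by Fatou's lemma. Hence their limits converge to the stated one.
\end{proof}

\section*{Appendix C. Proof of Theorems}
\renewcommand{\theequation}{C.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{Appendix C.1. Proof of Theorem \ref{thm:bound}}

Fix $X$. By enlarging $C$, we may assume that $\nu\geqslant4\cdot m!$. We may also assume that the array of $h$ is nonzero, and that $\delta>0$ by Lemma \ref{lem:comp}. Choose a decomposition $\sum_ka_k$ into nonzero step arrays with
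\[
L=\sum_k\|a_k\|_\infty(\log M_k)^{(r-1)/2}\leqslant\|h\|_*+1,
\]
and put $w_k=\|a_k\|_\infty(\log M_k)^{(r-1)/2}/L$. Then $\sum_kw_k=1$.

Step 1. (Derivatives of the statistic) The map $a\mapsto D_j(a)$ is linear. Applying Lemma \ref{lem:poly} to each $a_k/\|a_k\|_\infty$ and each $j\geqslant r$ extends $W_r$ to a smooth function $W$ on $\Omega$. Let $\mathcal F_k$ consist of the forms of positive degree that arise from $a_k$, together with their iterated sections of positive degree. Then $|\mathcal F_k|\leqslant CM_k^m$. Let $\Gamma_k$ and $G_k$ be given by Lemma \ref{lem:major}.

On $\Omega$ we have $\nu^{-1/2}\leqslant5/\Gamma_k$. By \eqref{eq:der}, the first and second derivatives of a term $\gamma(S)\nu^{-(d-r)_+/2}R$ are therefore at most
\[
C\nu^{-(d-r)_+/2}\Gamma_k^{d-1}\leqslant C\Gamma_k^{r-1}.
\]
Define $G=(\sum_kw_kG_k^r)^{1/r}$. Lemma \ref{lem:major}(1) and Jensen's inequality give
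\begin{equation}\label{eq:dW}
|\partial W|+|\partial^2W|\leqslant CL\sum_kw_kG_k^{r-1}\leqslant CLG^{r-1}\quad\text{on }\Omega .
\end{equation}

Step 2. (A smooth cutoff) We have $\partial G=G^{1-r}\sum_kw_kG_k^{r-1}\partial G_k$, so $|\partial G|\leqslant C$. Differentiating again and using $G_k\geqslant1$ gives $|\partial^2G|\leqslant C$.

Let $u$ be the largest multiple of $2\cdot m!$ not exceeding $\min\{\nu,\,2\cdot m!+\log(e+1/\eta)\}$. By Lemma \ref{lem:major}(3) and Minkowski's inequality in $L^{u/r}$, we have $(\E^*G^u)^{1/u}\leqslant C_0\sqrt u$ for some $C_0\geqslant1$ depending only on $m$. Put $t=eC_0\sqrt u$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$, and define
\[
\kappa=\vartheta(G/t)\,\vartheta(8S/\sqrt\nu).
\]
Then $|\partial\kappa|+|\partial^2\kappa|\leqslant C$. The inequalities of Markov and Bernstein give
\begin{equation}\label{eq:k1}
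\E^*(1-\kappa)\leqslant e^{-u}+2e^{-c\nu}\leqslant\eta+Ce^{-c\nu}.
\end{equation}
Lemma \ref{lem:comp} transfers this estimate to the dependent labels:
\begin{equation}\label{eq:k2}
\E(1-\kappa)\leqslant\E^*(1-\kappa)+C\delta .
\end{equation}

Step 3. (Replacement of the labels) The cutoff vanishes when $|S|\geqslant\sqrt\nu/4$. Hence $f=\psi(W)\kappa$, extended by zero outside $\Omega$, is $C^2$ on $[0,1]^n$. On its support $G\leqslant2t$. By \eqref{eq:dW},
\[
|\partial^2f|\leqslant C(1+L)^2t^{2(r-1)}\leqslant C(1+\|h\|_*)^2u^{r-1}.
\]
Lemma \ref{lem:comp} now gives $|\E f-\E^*f|\leqslant C\eta u^{r-1}$. Finally, $|\psi(W_r)-f|\leqslant1-\kappa$ at every label vector. The theorem follows from \eqref{eq:k1}, \eqref{eq:k2} and $u\leqslant C\log(e+1/\eta)$. \qed

\subsection*{Appendix C.2. Proof of Theorem \ref{thm:limit} and Corollary \ref{cor:iid}}

Under (a), randomly permuting the labels does not change the law of $W_r$. So in both (a) and (b) we may take the labels to be exchangeable. It suffices to show that
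\begin{equation}\label{eq:Dj}
N^{j/2}D_j\dto I_j(g_j)\quad\text{for }1\leqslant j\leqslant m_1,
\end{equation}
since the terms of $W_r$ with $j>r$ then vanish in probability. We approximate by product kernels, as in Dynkin and Mandelbaum (1983).

Step 1. (Product kernels) Let $\mathcal D$ be the bounded measurable functions under (a), and the bounded continuous functions under (b). Then $F_nf\to Ff$ in probability for $f\in\mathcal D$. Given $X$ and $n_1$, the cases are a simple random sample, and $Z(f)$ has mean zero and variance $n\Var_{F_n}(f)/(n-1)$.

A standardized sum over a simple random sample is asymptotically normal if the population values are bounded, their variance stays away from zero, and $N\to\infty$ (H\'ajek, 1960). If the variance tends to zero, Chebyshev's inequality applies instead. By the Cram\'er--Wold device, any finite collection of the $Z(f)$, $f\in\mathcal D$, converges jointly to the $I_1(f-Ff)$.

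The sum over matchings in Lemma \ref{lem:prod} therefore converges to the Wick product of the variables $I_1(f_t-Ff_t)$, $t\in J$. This product equals $I_j\{\otimes_{t\in J}(f_t-Ff_t)\}$ (Janson, 1997, Chapters 3 and 7). Hence $N^{j/2}D_j(h')\dto I_j\{g_j(h')\}$ for every finite sum $h'$ of products of functions in $\mathcal D$.

Step 2. (Approximation) Fix $\varepsilon>0$. Such sums are dense in $L^2(F^m)$. We claim that one of them satisfies $\|h-h'\|_{L^2(F^m)}\leqslant\varepsilon$ and $\limsup_n\mathrm P(\|h-h'\|_n>\varepsilon)\leqslant\varepsilon$.

Under (a), this follows from $\E\|h-h'\|_n^2=\|h-h'\|^2_{L^2(F^m)}$. Under (b), uniform integrability lets us first clip $h$ at a large level. Then $(h-h')^2$ is bounded and almost everywhere continuous, so its integral under $F_n^m$ converges in probability to its integral under $F^m$. Tuples with repeated indices contribute $O(1/n)$, and the claim follows.

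Lemma \ref{lem:swap} bounds $N^{j/2}D_j(h-h')$ in terms of $\|h-h'\|_n$. Also $\E[I_j\{g_j(h-h')\}^2]\leqslant j!\,\varepsilon^2$. Letting $\varepsilon\to0$ proves \eqref{eq:Dj}.

Step 3. (Dependent labels) Under (c), part (b) applies to $W_r^*$. Theorem \ref{thm:bound} and bounded convergence show that the characteristic functions of $W_r$ and $W_r^*$ have the same limit. \qed

\begin{proof}[Proof of Corollary \ref{cor:iid}]
We have $W_1=N^{1/2}(T-D_0)$ and $W_2=N(T-D_0-m_1D_1)$. The term $D_0$ is a mean-zero U-statistic of the controls, with linear part $F^{(0)}(m_0h_{1,0}+m_1h_{0,1})$. Thus $D_0=O_p(n_0^{-1/2})$, and $D_0=O_p(n_0^{-1})$ if $\xi_{1,0}=\xi_{0,1}=0$.

If $\xi_{0,1}=0$, the linear parts of $U_1$ and $U_0$ coincide. Every other Hoeffding component of $D_1=U_1-U_0$ involves at least two units, of which at most one is a case. Hence $D_1=O_p\{(n_0n_1)^{-1/2}\}$. Both limits now follow from Theorem \ref{thm:limit}(a). If $h$ has order one, then $D_0=0$ identically, so $m_0h_{1,0}+m_1h_{0,1}=0$ almost everywhere.
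\end{proof}

\subsection*{Appendix C.3. Proof of Theorem \ref{thm:sharp}}

The idea is to let the cases cluster only where the derivative of the statistic is largest.

Step 1. (Features and kernel) Let $M$ be the largest power of two with $M\leqslant\nu^{1/(2r+4)}$, and let $K$ be the largest power of two with $K\leqslant d_nM$. For large $n$, we have $K\geqslant1$, $K$ divides $n/(4M)$, and $\log M\asymp\log n$.

Split the first half and the second half of $[n]$ into $2M$ equal cells each, indexed by $(l,s)\in[M]\times\{\pm1\}$. The feature of a unit is its cell. Let $(H_{kl})$ be an $M\times M$ Hadamard matrix. For $k\in[M]$, let $a_k=sH_{kl}$ on cell $(l,s)$ of the first half, and let $b_k=s\,1\{l=k\}$ on cell $(l,s)$ of the second half. Each function is zero on the other half, and has mean zero under $F_n$.

Let $h_n$ be the symmetrization, within the $x$'s and within the $y$'s, of
\[
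2^{-r}\sum_{k=1}^M\{b_k(y_1)-b_k(x_1)\}\prod_{t=2}^r\{a_k(y_t)-a_k(x_t)\}.
\]
The $b_k$ have disjoint supports, so $|h_n|\leqslant1$. The function $\theta(P,Q)$ is homogeneous of degree $r$ in $Q-P$, so $h_n$ has order $r$. For independent labels, Lemmas \ref{lem:dec} and \ref{lem:swap} bound the second moment of $N^{r/2}T$.

Step 2. (Labels) Give the first half independent Bernoulli$(p)$ labels. Put $\alpha_k=\sum_ia_k(X_i)z_i$, and let $k^*$ be the first maximizer of $|\alpha_k|$. In the cells $(k^*,\pm1)$ of the second half, divide the units into runs of length $K$. Give all units in a run one common Bernoulli$(p)$ label. Given the first half, the runs and the remaining labels are independent Bernoulli$(p)$ variables. Thus (L) holds.

A label in the first half contributes nothing to \eqref{eq:delta}. A label in the second half has conditional mean $p$ given the first half. Its conditional covariance with $\varphi$ is at most $Kp(1-p)$ in absolute value if it lies in a selected cell, and is zero otherwise. Exactly $n/(2M)$ units are selected. Hence $\delta\leqslant K/M\leqslant d_n$.

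Step 3. (Divergence) Put $\beta_k=\sum_ib_k(X_i)z_i$. By \eqref{eq:cov}, we have $\max_k(|\alpha_k|+|\beta_k|)=O_p(\sqrt M)$ and $N/\nu=1+O_p(\nu^{-1/2})$. Moreover, $a_kb_k=0$, and $a_k^2$ is the indicator of the first half. Expanding the kernel shows that $2^rT=\sum_kD_r(1^{\otimes r}\otimes b_k\otimes a_k^{\otimes(r-1)})$. Lemma \ref{lem:prod} then gives
\[
2^rN^{r/2}T=\sum_{k=1}^M\beta_k\,\mathsf H(\alpha_k)+O_p(M^{1+r/2}\nu^{-1/2}),
\]
where $\mathsf H$ is the monic Hermite polynomial of degree $r-1$ for the variance $1/2$. The remainder is $O_p(\nu^{-1/4})$.

The $\alpha_k$ are uncorrelated with variance $1/2$. For a sum of independent centered vectors $V_i\in\mathbb R^M$ with identity total covariance, the error of normal approximation on convex sets is at most $CM^{1/4}\sum_i\E\|V_i\|^3$ (Bentkus, 2005). Here that bound is $O(M^{7/4}\nu^{-1/2})=o(1)$. Hence $|\alpha_{k^*}|\geqslant\frac12\sqrt{\log M}$ with probability tending to one.

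Given the first half, $\sum_k\beta_k\mathsf H(\alpha_k)$ is a sum of independent centered variables. They are bounded by $K\nu^{-1/2}\max_k|\mathsf H(\alpha_k)|=o_p(1)$. With probability tending to one, their total variance is at least
\[
\frac K{2M}\,\mathsf H(\alpha_{k^*})^2\geqslant c\,d_n(\log n)^{r-1}\to\infty .
\]
By the Berry--Esseen theorem, the absolute value of the sum tends to infinity in probability. \qed

\subsection*{Appendix C.4. Proof of Theorem \ref{thm:nec}}

Sufficiency follows from \eqref{eq:over} and Corollary \ref{cor:four}. For necessity, let $X_i=1$ on one half and $X_i=-1$ on the other. Let $V_1$ and $V_2$ be the centered case counts of the halves, and put $V=V_1-V_2$. The conclusion for Pearson says that $N^{-1/2}V\dto N(0,1)$. The locality assumption gives
\begin{equation}\label{eq:V}
\E V^2\geqslant\nu(1+2c_0\delta),\qquad\text{while}\qquad\Var(n_1)=\nu(1+\delta).
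\end{equation}

For a differentiable convex function $\phi$, association implies
\[
\E\phi(V_1+V_2)\geqslant\E\phi(V_1)+\Cov\{\phi'(V_1),V_2\}\geqslant\E\phi(V_1),
\]
and likewise for $V_2$. Taking $\phi(x)=\{|x|/\Var(n_1)^{1/2}-L\}_+^2$ shows that $V^2/\Var(n_1)$ is uniformly integrable.

Since $\E N\leqslant np\leqslant2\nu$, we have $V=O_p(\sqrt\nu)$. If $\delta\to\infty$ along a subsequence, then $V^2/\Var(n_1)\to0$ in probability and hence in mean. This contradicts \eqref{eq:V}, so $\delta$ is bounded. It follows that $N/\nu\to1$ in probability and $V/\sqrt\nu\dto N(0,1)$. Uniform integrability gives $\E V^2/\nu\to1$, and \eqref{eq:V} forces $\delta\to0$. \qed

\subsection*{Appendix C.5. Proof of Corollary \ref{cor:lm}}

We check the assumptions of Theorem \ref{thm:nec}. Nonnegatively correlated Gaussian variables are associated (Pitt, 1982). The labels can be written as nondecreasing functions of these variables and of independent uniform variables, so they are associated too.

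Write $\Lambda(\zeta_i)=1+b\zeta_i+\epsilon_i$, where $b=\E\{\zeta_1\Lambda(\zeta_1)\}>0$. By the Hermite expansion, the $\epsilon_i$ are uncorrelated with the $\zeta_l$, and $\Cov(\epsilon_i,\epsilon_l)=O(\rho_{|i-l|}^2)$. Thus
\[
\sum_{i\ne l}\Cov(Y_i,Y_l)\sim c_2\,p^2n^{2-\alpha}\quad\text{for some }c_2>0,
\]
and $\delta\asymp np/n^\alpha$. Pairs within the first half or within the second half of the record carry a fraction of this sum that tends to $2^{\alpha-1}>1/2$.

Finally,
\[
n_1-np=\sum_i\{Y_i-p\Lambda(\zeta_i)\}+pb\sum_i\zeta_i+p\sum_i\epsilon_i .
\]
By conditional independence, the first sum has fourth moment $O(\nu^2)$. The second term is Gaussian with variance $O(p^2n^{2-\alpha})$, and the third has variance $o(p^2n^{2-\alpha})$. Since $\Var(n_1)\asymp\nu+p^2n^{2-\alpha}$, the required uniform integrability follows. \qed

\end{document}
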